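# RANKED FIRST STAGES AND THE ESTIMATION OF LOCAL AVERAGE TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Evaluations that use several instruments, or one instrument with many values, usually proceed in two steps. The probability of treatment is estimated first, and the fitted value then serves as a single instrument. With a constant treatment effect, the first step can be ignored in large samples. Imbens and Angrist (1994) showed that, under a monotonicity condition, the procedure keeps a causal meaning when effects vary. In the last lines of their Appendix they also pointed out that the first step can then no longer be ignored.

Later work has supplied corrections. Lee (2018) gives standard errors for two-stage least squares. Yu (2026) shows that with a machine-learned first stage the target drifts with the learner, and recovers a fixed target by adding a regression of the outcome on the instruments. Like other corrections based on orthogonal moments (Chernozhukov et al. (2018)), these are specific to one parameter.

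This paper starts from the observation that Imbens and Angrist ask only that the constructed instrument be *ordered* like the probability of treatment. Which of the many such constructions allow the first stage to be ignored, and for which purposes? For a binary treatment and an instrument satisfying independence and monotonicity, we give two answers.

First, among differentiable order-preserving constructions, the first-stage correction vanishes for all outcome distributions if and only if the standardized instrument is a fixed function of the percentile of the fitted value. The percentile itself identifies the average effect for people whose treatment would change if the instrument were drawn again.

Second, percentiles can remove the first stage from all statistical procedures at once. Sort individuals into percentile groups whose boundaries are blurred by randomization, and keep only the group label as the instrument. Suppose that the true treatment probabilities are not too concentrated, and that the first stage is fitted on separate data with $L^4$ error $o_p(N^{-1/4})$, up to a monotone transformation. Then the distribution of the *entire sample* of size $N$ merges in total variation with the one that the true first stage would have produced. No outcome regression is needed, and no moment or smoothness condition is placed on the outcomes. Under these assumptions no method can do with a slower rate.

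Grouping and ranks were proposed as instruments by Wald (1940) and Durbin (1954); see also Yitzhaki and Schechtman (2004). The idea that mistakes in sorting are cheap because they occur in close cases comes from classification and ranking (Audibert and Tsybakov (2007), Clémençon, Lugosi, and Vayatis (2008), Clémençon and Robbiano (2011)). The closest use of it here is by Carr (2026). For a binary instrument with covariates, he shows that estimating the sign of the first stage at the root-$N$ rate leaves the limit of Słoczyński's (2026) reordered estimator unchanged. Index restrictions are also known to remove the effect of generated regressors from particular estimators (Hahn and Ridder (2013), Escanciano, Jacho-Chávez, and Lewbel (2014)). We know of no earlier version of either of our two answers. Unlike Yu, however, we need monotonicity, and our estimand generally differs from that of two-stage least squares.

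## 2. IDENTIFICATION WITH A RANKED FIRST STAGE

Let $T$ denote an individual's type. It includes the potential outcomes $Y(0)$ and $Y(1)$ and any baseline characteristics. It also determines the potential treatments $D(z)\in\{0,1\}$, which we take to be jointly measurable in $(T,z)$. The instrument $Z$ is a random vector with distribution $\mu$. A random sample of $Z$, $D=D(Z)$, and $Y=Y(D)$ is observed. Write $P(z)=E[D(z)]$. The first two conditions are those of Imbens and Angrist, with independence stated for the whole type.

**CONDITION 1** (Independence): *$T$ is independent of $Z$, and $P(Z)$ is not almost surely constant.*

**CONDITION 2** (Monotonicity): *There are no values $z$ and $w$ such that $D(z)>D(w)$ for one individual and $D(z)<D(w)$ for another.*

Under these conditions the type can be taken to include a variable $U$, uniform on $(0,1)$, with
$$D=1\{U\le P(Z)\}\quad\text{almost surely.}\tag{1}$$
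This is due to Vytlacil (2002), and the Appendix recalls the argument. Let $\Delta(u)=E[Y(1)-Y(0)\mid U=u]$ when the outcomes are integrable, and let $F(u)=\Pr(P(Z)<u)$.

A first stage is any measurable real function $g(z)$. With $\xi$ an independent uniform variable that breaks ties, define its percentile
$$R_g=\mu\{z:g(z)<g(Z)\}+\xi\,\mu\{z:g(z)=g(Z)\}.$$
This is uniform on $(0,1)$ and independent of $T$, whatever $g$ may be. The nonrandomized version is $r_g(Z)=E[R_g\mid Z]$. Since only the order of $g$ matters, we measure its error by
$$\delta_p(g)=\inf_h\big(E\,|h(g(Z))-P(Z)|^p\big)^{1/p},$$
where the infimum is over nondecreasing functions $h$.

The analysis rests on a comparison of $D$ with
$$D_g^\circ=1\{R_g>F(U)\}.$$
This is the treatment the individual would have taken at percentile $R_g$ had the ranking been correct. Indeed $D=D_P^\circ$ almost surely, because $P(Z)\ge u$ implies $R_P\ge F(u)$ and $P(Z)<u$ implies $R_P\le F(u)$. It follows that, for every $g$,
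$$(T,R_g,D_g^\circ)\ \text{ has the same distribution as }\ (T,R_P,D).\tag{2}$$
Moreover $D$ and $D_g^\circ$ both have conditional mean $1-F(U)$ given $T$, so that
$$E[D-D_g^\circ\mid T]=0.\tag{3}$$

Equation (3) says that, for each individual, a wrong ranking is exactly as likely to switch treatment on as to switch it off. What remains is the size of these switches, which we measure by
$$L_n(g)=E\big[\,|R_g-F(U)|^n\,1\{D\ne D_g^\circ\}\big].$$
The next condition is of the kind used in the ranking literature.

**CONDITION 3** (Spread): *There is a constant $B$ such that, for all $z$ in the support of $Z$ and all $t>0$, both $\Pr(0<P(Z)-P(z)\le t)$ and $\Pr(0<P(z)-P(Z)\le t)$ are at most $Bt$.*

The condition holds if $P(Z)$ has a density bounded by $B$. It also holds for every instrument with finite support, with $1/B$ the smallest gap between distinct treatment probabilities.

**LEMMA 1:** *Under Conditions 1–3, for every $g$,*
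$$L_1(g)\le 16B\,\delta_2(g)^2,\qquad L_3(g)\le128B^3\,\delta_4(g)^4 .$$
*Under Conditions 1 and 2 alone, for a fixed population, $L_1(g)=o(\delta_2(g))$ as $\delta_2(g)\to0$.*

PROOF: See Appendix.

Let $Z'$ be a second, independent draw of the instrument, and define
$$\pi=\Pr(D(Z)\ne D(Z')),\qquad \alpha^*=E[Y(1)-Y(0)\mid D(Z)\ne D(Z')].$$
Here $\pi=E|P(Z)-P(Z')|$ is positive. The parameter $\alpha^*$ is the local average treatment effect for a pair of instrument values drawn at random.

**THEOREM 1:** *Let Conditions 1 and 2 hold, with integrable potential outcomes. For every $g$,*
$$\operatorname{Cov}(D,r_g)=\pi/4-L_1(g),$$
$$\operatorname{Cov}(Y-\alpha^*D,r_g)=-E\big[(\Delta(U)-\alpha^*)\,|R_g-F(U)|\,1\{D\ne D_g^\circ\}\big].$$
*In particular, the instrument $r_P$ identifies $\alpha^*$. If also Condition 3 holds, $|\Delta-\alpha^*|\le M$, and $64B\delta_2(g)^2<\pi$, then*
$$\left|\frac{\operatorname{Cov}(Y,r_g)}{\operatorname{Cov}(D,r_g)}-\alpha^*\right|\le\frac{64MB\,\delta_2(g)^2}{\pi-64B\,\delta_2(g)^2}.\tag{4}$$

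PROOF: Write $F=F(U)$. Then
$$E[D_g^\circ(R_g-\tfrac12)\mid T]=\tfrac12F(1-F)=\tfrac14\Pr(D(Z)\ne D(Z')\mid T).$$
By (3), we may replace $\tfrac12$ by $F$ in $E[(D-D_g^\circ)(R_g-\tfrac12)\mid T]$. The two factors then never have the same strict sign. Therefore
$$E[D(R_g-\tfrac12)\mid T]=\tfrac14\Pr(D(Z)\ne D(Z')\mid T)-E\big[|R_g-F|\,1\{D\ne D_g^\circ\}\mid T\big],$$
and both terms depend on $T$ only through $U$. Taking expectations gives the first identity. For the second, multiply by $Y(1)-Y(0)-\alpha^*$ before taking expectations, and use the independence of $Y(0)$ and $R_g$. Lemma 1 then gives (4). *Q.E.D.*

That $r_P$ gives nonnegative weights is an instance of Imbens and Angrist's Theorem 2 and its extension by Heckman and Vytlacil (2005). The proof shows more: the correct ranking maximizes the unnormalized weight of every individual simultaneously. This is why the error in (4) is of second order.

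## 3. ESTIMATION WITH A RANKED FIRST STAGE

Let $\hat\alpha_g$ be the instrumental variables estimator, with an intercept, that uses $r_g(Z_i)$ as the instrument in a sample of size $N$. If $\mu$ is not known from the design, $r_g$ may be computed from the empirical distribution of $Z_1,\dots,Z_N$. Let $\varepsilon=Y-E[Y]-\alpha^*(D-E[D])$.

**THEOREM 2:** *Fix a population satisfying Conditions 1 and 2, with square integrable potential outcomes, bounded $\Delta$, and $\Pr(P(Z)=P(Z'),Z\ne Z')=0$. Let $\hat g$ be independent of the sample. Suppose either that $\delta_2(\hat g)=O_p(N^{-1/2})$, or that Condition 3 holds and $\delta_2(\hat g)=o_p(N^{-1/4})$. Then*
$$\sqrt N(\hat\alpha_{\hat g}-\hat\alpha_P)\to_p0,$$
*whether both estimators use population percentiles or both use sample percentiles. With population percentiles,*
$$\sqrt N(\hat\alpha_{\hat g}-\alpha^*)\to_d\mathcal N\big(0,\ 16\,E[\varepsilon^2(r_P-\tfrac12)^2]/\pi^2\big).$$

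PROOF: See Appendix.

This is the variance that Imbens and Angrist's Theorem 3 gives for a *known* function of the instrument. For an estimated function $g(z,\theta)$, their Appendix shows that the adjustment is driven by $E[\varepsilon\,\partial g/\partial\theta]$, which is proportional to the derivative of the estimand with respect to $\theta$. We now determine when this derivative vanishes.

Fix $\mu$, and let $g_t(z)\in[0,1]$ be a family of candidate treatment probabilities, with $t$ in an open interval. Let $H_t$ be the instrument that a researcher would construct from $g_t$. We assume that $H_t$ is a nondecreasing function of $g_t(Z)$, as in Imbens and Angrist's ordering condition, and this function may change with $t$. Location and scale do not affect the estimand, so we give $H_t$ mean zero and variance one.

**THEOREM 3:** *If $t\mapsto H_t$ is differentiable in mean square, the following are equivalent.*

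*(i) For every $t$, and every population with $Z\sim\mu$, $P=g_t$, and bounded outcomes that satisfies Conditions 1 and 2, the estimand $E[YH_s]/E[DH_s]$ has derivative zero at $s=t$.*

*(ii) There is one nondecreasing function $\varphi$ such that $H_t=\varphi(R_{g_t})$ almost surely for every $t$.*

PROOF: See Appendix.

Researchers often want more than an average effect. They compare outcome distributions for compliers (Abadie (2002)), compute bounds, or test the validity of the instrument (Kitagawa (2015)). Many of these procedures are designed for a known instrument with finitely many values, and many are not smooth functions of sample moments. The rest of this section treats them together.

We turn the percentile into a group label $V$ with finitely many values. Given all other variables, $V=v$ with probability $k_v(R_g)$. The functions $k_v$ are chosen by the researcher.

**CONDITION 4** (Soft Groups): *Each $k_v$ has a positive minimum $\kappa_v$ on $[0,1]$, and there is a constant $\Lambda$ such that, for all $v$ and all $s<r$,*
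$$|k_v(r)-k_v(s)|\le\Lambda\kappa_v\int_s^r x(1-x)\,dx .$$

Any positive Lipschitz probabilities that are constant near zero and one qualify. For example, let $c_v=(v-\tfrac12)/K$ for $v=1,\dots,K$, with $K\ge2$. Let $\bar r$ be the point of $[c_1,c_K]$ nearest to $r$, and for $\beta>0$ put
$$k_v(r)\propto\exp\{-\beta(\bar r-c_v)^2\}.\tag{5}$$
For $K=10$ and large $\beta$, the label is the decile of the fitted value with probability close to one.

With (5) and the true ranking, $V$ is itself an instrument satisfying Conditions 1 and 2. To see this, let $J_v$ be the distribution function of $R_P$ given $V=v$, and put $\zeta=J_V(R_P)$. Then $(T,\zeta)$ is independent of $V$, and $D=1\{J_V^{-1}(\zeta)>F(U)\}$. The quantile $J_v^{-1}(\zeta)$ increases in $v$, because $k_{v+1}/k_v$ is nondecreasing and not constant.

Let $\mathcal L_N(g)$ be the joint distribution of $(T_i,D_i,V_i)$, $i=1,\dots,N$, when the labels are formed from $g$. These variables determine the outcomes $Y_i$. We call a draw from $\mathcal L_N(P)$ the *ideal sample*. Write $d_{TV}$ for total variation distance, the largest difference between the probabilities given to one event. The following is the central result of the paper.

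**THEOREM 4:** *Under Conditions 1–4, for every $g$ and $N$,*
$$d_{TV}\big(\mathcal L_N(g),\mathcal L_N(P)\big)\le12\,\Lambda B^{3/2}\sqrt N\,\delta_4(g)^2.\tag{6}$$
*Suppose instead that the percentiles of both $g$ and $P$ are computed against an independent reference sample of $N'$ draws of $Z$, with ties broken at random. Then (6) holds with*
$$\tfrac12\Lambda B^{1/4}\big(N\delta_2(g)/N'\big)^{1/2}$$
*added to the right side.*

PROOF: See Appendix.

Let $\hat g$ be independent of these samples, with $\delta_4(\hat g)=o_p(N^{-1/4})$, and let $B$, $\Lambda$, and $N/N'$ stay bounded. Conditioning on $\hat g$ shows that the distance tends to zero. Every test then has the rejection probability it has in the ideal sample, and every confidence set has the same coverage, up to an error that vanishes uniformly over procedures and outcome distributions. If a first stage fitted on $n$ observations has error $O_p(n^{-a})$ with $a>1/4$, it suffices to set aside $N^b$ observations for it, with $1/(4a)<b<1$. This is a vanishing share of the data.

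The result has three limits. The procedure may use outcomes, treatments, baseline characteristics, and labels, but it may not look again at $Z$ or the fitted values. When a reference sample is used, its sampling error is present in the ideal sample too, and only the error from estimating $P$ disappears. Finally, $\Lambda$ is large when the groups are nearly sharp.

The last theorem shows that the squares in (4) and (6) cannot be improved by any other use of the data. Its proof uses hidden random signs, as in Robins et al. (2009) and Balakrishnan, Kennedy, and Wasserman (2023).

**THEOREM 5:** *Let $\delta=1/(4K)$, with $K\ge2$ an integer. For every $N$ there are $\mu$, $g$, and a finite family of populations with $Z\sim\mu$, binary outcomes, and $|g-P|\le\delta$, all satisfying Conditions 1–3 with $B=1$, for which the following hold even when $\mu$ and $g$ are known.*

*(i) Every estimator based on $N$ observations of $(Y,D,Z)$ misses $\alpha^*$ by at least $\delta^2/10$, with probability at least $1/3$, in some member of the family.*

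*(ii) Fix functions satisfying Condition 4 with $k_v(0)\ne k_v(1)$ for some $v$. Let $\delta\to0$ with $N\delta^4$ bounded away from zero. Then no transformation of the $N$ observations, randomized or not, reproduces the distribution of $(D_i,V_i)_{i\le N}$ in the ideal sample with a total variation error that tends to zero uniformly over the family.*

PROOF: See Appendix.

## 4. EXAMPLES

The first example shows what the results require of a familiar first stage. The other two show that Conditions 2 and 4 cannot simply be dropped.

**EXAMPLE 1** (Encouragement with Several Components): An experimenter randomizes a vector $Z$ of payments and travel times from a known distribution with bounded support. Individuals participate if $U\le\Psi(Z'\theta)$, where $\Psi$ is an unknown increasing Lipschitz function and the prime now denotes transposition. Conditions 1 and 2 hold if the encouragement affects participation and has no direct effect on outcomes. Condition 3 holds if $P(Z)$ has a bounded density.

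For $\hat g(z)=z'\hat\theta$, the choice $h=\Psi$ shows that $\delta_4(\hat g)$ is at most a constant times $\|\hat\theta-\theta\|$. Thus $\Psi$ need never be estimated. A separate estimate of the direction of $\theta$ with error $o_p(N^{-1/4})$ lets the experimenter treat the soft deciles (5), in large samples, as the arms of a randomized trial with no defiers.

**EXAMPLE 2** (Screening on Two Criteria): Imbens and Angrist doubt monotonicity when officials admit applicants on several criteria. Let an official's standards $(Z_1,Z_2)$ be uniform on the unit square. Half of the applicants are admitted if an independent uniform score is below $Z_1$, and have treatment effect one. The others are admitted if it is below $Z_2$, and have effect zero. Then $P(z)=(z_1+z_2)/2$, and Conditions 1 and 3 hold while Condition 2 fails.

Take $g(z)=(cz_1+z_2)/2$ with $c>0$, which is within $|c-1|/2$ of $P$. Let $X_j$ be the difference of two independent draws of $Z_j$, and put $a(c)=E[X_1\operatorname{sgn}(cX_1+X_2)]$. The covariances of $Z_1$ and $Z_2$ with $r_g$ are $a(c)/4$ and $a(1/c)/4$. The function $a$ is continuously differentiable and equals $c/3-c^2/10$ for $c\le1$. The estimand is therefore
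$$\frac{a(c)}{a(c)+a(1/c)}=\frac12+\frac27(c-1)+o(|c-1|).$$
The error is of first order, so ranking alone does not deliver (4).

**EXAMPLE 3** (A Sharp Split at the Median): Let $P(Z)=Z$ be uniform on $(0,1)$, and let $Y(0)=Y(1)=U$. Put $g(z)=1-z$ if $|z-\tfrac12|<\tau$, and $g(z)=z$ otherwise. Use the sharp label $V=1\{R_g>\tfrac12\}$. The event $\{V=1,D=0,Y<\tfrac12\}$ has probability $\tau^2/2$, and it is impossible under the true ranking. With $\tau=N^{-1/3}$ we have $\delta_4(g)\le2\tau=o(N^{-1/4})$. Yet the event occurs in the sample with probability tending to one, so the distance to the ideal sample tends to one.

## APPENDIX

DERIVATION OF (1): By Condition 2, the participation sets $\{z:D(z)=1\}$ of any two types are nested. Let $s(T)=\mu\{z:D(z)=0\}$, and let $U$ be the percentile of $s(T)$, with ties broken at random. Draw two types and one $Z$ independently. If only the first type participates at $Z$, its value of $s$ is no larger than that of the second, and equality requires $Z$ to fall in a null set. Hence, for almost every $z$, participants almost surely have smaller $U$ than nonparticipants. Since participants have probability $P(z)$, (1) follows.

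PROOF OF LEMMA 1: Fix a nondecreasing $h$ and an integer $n\ge1$. Let $(P_j,R_j,\eta_j)$, $j=0,\dots,n$, be independent copies of $(P(Z),R_g,|h(g(Z))-P(Z)|)$. We bound the part of $L_n$ that comes from $D=1$, $D_g^\circ=0$. The other part is bounded in the same way with the orderings reversed.

Given copy $0$, the probability that $P_j<u$ and $R_j>R_0$ is at least $F(u)-R_0$. Hence
$$E\big[(F(u)-R_0)_+^n\,1\{P_0\ge u\}\big]\le\Pr(P_j<u\le P_0\text{ and }R_j>R_0\text{ for }j=1,\dots,n).$$
Integrating over $u$, the part in question is at most $E[(P_0-P_1)1_A]$, where $A$ is the event that $P_j<P_0$ and $R_j>R_0$ for all $j\ge1$.

If $R_j>R_0$, then $h(g)$ is at least as large for copy $j$ as for copy $0$. So on $A$ we have $0<P_0-P_j\le\eta_0+\eta_j$. Choosing the copy with the largest $\eta_i$ gives
$$(P_0-P_1)1_A\le\sum_{i=0}^n2\eta_i\,1\{0<P_0-P_j\le2\eta_i\text{ for }j=1,\dots,n\}.\tag{A1}$$

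Given copy $i$, the event in term $i$ has probability at most $(2B\eta_i)^n$. For $i=0$, apply Condition 3 to each of the other copies. For $i\ge1$, first condition also on copy $0$ and apply Condition 3 to the remaining $n-1$ copies. Then apply it to copy $0$ and the event $0<P_0-P_i\le2\eta_i$. Adding the two parts,
$$L_n(g)\le2(n+1)2^{n+1}B^nE[\eta_0^{n+1}].$$
The stated bounds follow on taking the infimum over $h$ with $n=1$ and $n=3$.

Without Condition 3, (A1) gives $L_1\le8E[\eta_0\,1\{0<|P_0-P_1|\le2\eta_0\}]$. Put $q(t)=\Pr(0<|P_0-P_1|\le2t)$, which tends to zero with $t$. The Cauchy–Schwarz and Markov inequalities give, for every $t>0$,
$$L_1\le8\delta_2\,\{q(t)+\delta_2^2/t^2\}^{1/2}.$$
The bound is zero if $\delta_2=0$. Otherwise take $t=\delta_2^{1/2}$. *Q.E.D.*

PROOF OF THEOREM 2: Let $s_g=\operatorname{sgn}(g(Z)-g(Z'))$, so that $r_g(Z)-\tfrac12=\tfrac12E[s_g\mid Z]$. If $s_g\ne s_P$ then $Z\ne Z'$, and by assumption $P(Z)\ne P(Z')$ almost surely on this event. As in the last proof, $|P(Z)-P(Z')|$ is then at most the sum of the two errors $\eta$. Hence
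$$\Pr(s_g\ne s_P)\le q(t)+2\delta_2(g)^2/t^2\quad\text{for all }t>0.$$
By dominated convergence, $\rho(g)=E[\varepsilon^2(s_g-s_P)^2]$ tends to zero with $\delta_2(g)$. Thus $\rho(\hat g)=o_p(1)$. Under either rate assumption, Lemma 1 gives $L_1(\hat g)=o_p(N^{-1/2})$.

Write $\hat\alpha_g-\alpha^*=A_N(g)/C_N(g)$, where $A_N$ and $C_N$ are the sample covariances of $\varepsilon$ and $D$ with the instrument. Condition on $\hat g$. With population percentiles,
$$A_N(\hat g)-A_N(P)=\frac1N\sum_i\varepsilon_i\,\{r_{\hat g}(Z_i)-r_P(Z_i)\}+O_p(1/N),$$
the remainder being a product of two averages with mean zero. By Theorem 1, the mean of the leading term is bounded in absolute value by a constant times $L_1(\hat g)$. Its variance is at most $\rho(\hat g)/N$.

With sample percentiles,
$$A_N(g)=\frac1{4N^2}\sum_{i,j}(\varepsilon_i-\varepsilon_j)\operatorname{sgn}(g(Z_i)-g(Z_j)).$$
So $A_N(\hat g)-A_N(P)$ is $(N-1)/N$ times a U-statistic of order two, with the same mean as before. Its variance is at most $2/N$ times the second moment of its kernel, and so again at most $\rho(\hat g)/N$.

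In both cases $A_N(\hat g)-A_N(P)=o_p(N^{-1/2})$. The same representations give $A_N(P)=O_p(N^{-1/2})$ and $C_N(g)=\pi/4-L_1(g)+O_p(N^{-1/2})$ for $g=\hat g$ and $g=P$. This proves the first claim. The second follows from the central limit theorem for $N^{-1/2}\sum_i\varepsilon_i(r_P(Z_i)-\tfrac12)$. *Q.E.D.*

PROOF OF THEOREM 3: Fix $t$, and write $P=g_t(Z)$, $H=H_t$, and $\dot H$ for the derivative. The normalization gives $E[\dot H]=E[H\dot H]=0$. Also $E[DH]=E[PH]>0$, since $H$ is a nonconstant nondecreasing function of $P$.

Suppose (i) holds. Then $E[Y\dot H]=cE[YH]$ in every admissible population, where $c=E[P\dot H]/E[PH]$. Choose $Y(0)=0$ and $Y(1)=jU^{j-1}$, so that $E[Y\mid Z]=P^j$. It follows that $E[P^j(\dot H-cH)]=0$ for all integers $j\ge1$, and this also holds for $j=0$. Since $P$ is bounded, polynomials are dense among its square integrable functions. Therefore $E[\dot H\mid P]=cH$. Multiplying by $H$ and taking expectations gives $c=0$.

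Because $H$ is a function of $P$, for every real $\lambda$,
$$\frac d{dt}E[e^{i\lambda H_t}]=i\lambda\,E[e^{i\lambda H}\dot H]=0 .$$
The differentiation is valid because the Taylor remainder is of order $E(H_s-H_t)^2=O((s-t)^2)$. So the distribution of $H_t$ does not depend on $t$. Let $\varphi$ be its quantile function. Almost surely, $g_t(Z)$ equals its own quantile function evaluated at $R_{g_t}$. Hence $H_t$ is a nondecreasing function of this uniform variable, and must equal $\varphi(R_{g_t})$ almost surely.

Conversely, suppose (ii) holds, so that all $H_s$ have one distribution. Among pairs of square integrable variables with given marginal distributions, the expected product is largest when both are nondecreasing functions of a common variable. This is the Hardy–Littlewood inequality. Thus, for bounded nondecreasing $\psi$, the function $s\mapsto E[\psi(P)H_s]$ has a maximum at $s=t$, and $E[\psi(P)\dot H]=0$. Now $E[D\mid Z]=P$, while
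$$E[Y\mid Z]=E[Y(0)]+\int_0^P\Delta(u)\,du$$
is a difference of two such functions. Both numerator and denominator in (i) therefore have derivative zero. *Q.E.D.*

PROOF OF THEOREM 4: Condition on $T$. Write $R=R_g$, $D^\circ=D_g^\circ$, $F=F(U)$, $S=1-F$, and $X=|R-F|$. Put
$$m_n=E[X^n1\{D\ne D^\circ\}\mid T],$$
so that $E[m_n]=L_n(g)$. If $FS=0$, then $D=D^\circ$ almost surely and this type contributes nothing below. Assume $FS>0$. We need three estimates.

First, by (3), the events $\{D>D^\circ\}$ and $\{D<D^\circ\}$ each have probability $m_0/2$. On the former, $R\le F$ and $X\le F$. On the latter, $R>F$ and $X\le S$. Hence
$$m_1\le m_0/2\le\min(F,S)\le2FS.\tag{A2}$$

Second, for $t\ge0$ we have $X\ge t-(t-X)_+$ and $X^3\ge t^2X-X(t^2-X^2)_+$. Multiply by $1\{D\ne D^\circ\}$ and take expectations. Since $R$ is uniform, $X$ has density at most two, and we obtain
$$m_1\ge tm_0-t^2,\qquad m_3\ge t^2m_1-t^4/2.$$
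Take $t=m_0/2$ in the first inequality and $t^2=m_1$ in the second. Together with the Cauchy–Schwarz inequality and (A2), this gives
$$m_0^2\le4m_1,\qquad m_1^2\le2m_3,\qquad m_2^2\le m_1m_3\le2FS\,m_3.\tag{A3}$$

Third, $x(1-x)\le FS+|x-F|$ on $[0,1]$. Condition 4 therefore implies
$$|k_v(R)-k_v(F)|\le\Lambda\kappa_v(FS\,X+X^2/2).$$
By (3) we may subtract $k_v(F)$ from $k_v(R)$ in the next expectation. Using (A3) and $FS\le\tfrac14$,
$$\big|E[(D-D^\circ)k_v(R)\mid T]\big|\le\Lambda\kappa_v\,(FS\,m_1+m_2/2)\le\Lambda\kappa_v\sqrt{2FS\,m_3}.\tag{A4}$$

We now prove both parts together. The percentile actually used is $G(R)$. Here $G$ is the identity when $\mu$ is known. Otherwise it is the empirical distribution function of the values of $R_g$ in the reference sample. These values are independent uniforms for every $g$, so the distribution of $G$ does not depend on $g$, and $G$ is independent of the main sample.

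Given $(T,G)$, let $p(d,v)$ be the probabilities of $(D,V)$, and $p^\circ(d,v)$ those of $(D^\circ,V)$. By (2), $p^\circ$ gives the conditional probabilities in the ideal sample. We have
$$p^\circ(1,v)\ge S\kappa_v,\qquad p^\circ(0,v)\ge F\kappa_v,$$
and
$$p(1,v)-p^\circ(1,v)=p^\circ(0,v)-p(0,v)=E[(D-D^\circ)k_v(G(R))\mid T,G].$$
Call this last quantity $b_v$. By Condition 4, $k_v$ has Lipschitz constant $\Lambda\kappa_v/4$. So (A4) gives
$$|b_v|\le\Lambda\kappa_v\big(\sqrt{2FS\,m_3}+\gamma/4\big),\qquad\gamma=E\big[|G(R)-R|\,1\{D\ne D^\circ\}\mid T,G\big].$$
Since $1/F+1/S=1/(FS)$ and $\sum_v\kappa_v\le1$,
$$\chi^2:=\sum_{d,v}\frac{(p(d,v)-p^\circ(d,v))^2}{p^\circ(d,v)}\le\sum_v\frac{b_v^2}{\kappa_vFS}\le\Lambda^2\Big(\sqrt{2m_3}+\frac{\gamma}{4\sqrt{FS}}\Big)^2.\tag{A5}$$

When $\mu$ is known, $\gamma=0$, and we set $N'=\infty$. Otherwise $E(G(r)-r)^2\le1/(4N')$ for each $r$. The Cauchy–Schwarz inequality and (A2) then give
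$$E[\gamma^2\mid T]\le m_0^2/(4N')\le FS\,m_0/N'.$$
By (A3) and Lemma 1, $E[m_0]\le2L_1^{1/2}\le8B^{1/2}\delta_2$. Applying Minkowski's inequality to (A5),
$$(E\chi^2)^{1/2}\le\Lambda\Big\{(2L_3)^{1/2}+\big(B^{1/2}\delta_2/(2N')\big)^{1/2}\Big\}.$$

The variables $(G,T_1,\dots,T_N)$ have the same distribution under $g$ and $P$. Given them, the pairs $(D_i,V_i)$ are independent. Kullback–Leibler divergence adds over independent observations and is at most the chi-squared divergence. The divergence of $\mathcal L_N(g)$ from $\mathcal L_N(P)$ is therefore at most $N E\chi^2$. By Pinsker's inequality,
$$d_{TV}\le(N E\chi^2/2)^{1/2}\le\Lambda(NL_3)^{1/2}+\tfrac12\Lambda B^{1/4}(N\delta_2/N')^{1/2}.$$
Lemma 1 and $\sqrt{128}<12$ complete the proof. *Q.E.D.*

PROOF OF THEOREM 5: Let $Z=(X,W)$. Here $X$ is uniform on the midpoints $(j-\tfrac12)/K$, $j=1,\dots,K$, and $W$ is independent and uniform on $\{1,\dots,2n\}$. Put $g(Z)=X$. In every population $Y(0)=0$, $Y(1)$ is binary, and (1) holds.

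Population $0$ has $P(Z)=X$ and $\Delta(u)=(u^2+\delta^2)/2$. For each assignment $\sigma$ of $n$ plus signs and $n$ minus signs to the values of $W$, population $\sigma$ has $P(Z)=X+\delta\sigma(W)$ and $\Delta(u)=u^2/2$. In each case $P(Z)$ is uniform on the midpoints of a partition of $[0,1]$ into intervals of equal length $\ell$. The length is $4\delta$ in population $0$ and $2\delta$ in the others. Thus Condition 3 holds with $B=1$, and $r_P=P$.

The distribution of $(Y,D)$ given $Z$ is determined by $P(Z)$ and $E[Y\mid Z]$. In population $0$ these are $X$ and $X^3/6+\delta^2X/2$. They are exactly the averages of $X\pm\delta$ and $(X\pm\delta)^3/6$ over the two signs.

Now draw $\sigma$ uniformly at random and let $n\to\infty$ with $N$ fixed. The sampled values of $W$ are distinct with probability tending to one, and given distinct values their signs converge in distribution to independent fair signs. We can therefore choose $n$ so that the data from this mixture are within $1/(3N)$, in total variation, of the data from population $0$.

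For (i), the second and fourth central moments of $P(Z)$ are $(1-\ell^2)/12$ and $(1-\ell^2)(3-7\ell^2)/240$. Hence
$$\operatorname{Cov}(P^3,P)/\operatorname{Var}(P)=(18-7\ell^2)/20.$$
By Theorem 1, $\alpha^*=(18-52\delta^2)/120$ in population $0$, and $\alpha^*=(18-28\delta^2)/120$ in every population $\sigma$. These differ by $\delta^2/5$. The probabilities of an error of at least $\delta^2/10$ under population $0$ and under the mixture must then sum to at least $1-1/(3N)$. This proves (i).

For (ii), in the ideal sample $\Pr(D=1,V=v)=\int_0^1Q(r)k_v(r)\,dr$, where $Q$ is the quantile function of $P(Z)$. The distribution of $(D,V)$ is the same for all $\sigma$. The difference $Q_\sigma-Q_0$ equals $-\delta$ on the first half and $\delta$ on the second half of each interval $((j-1)/K,j/K)$. Let $w(r)$ be the distance from $r$ to the nearest multiple of $1/K$. Integration by parts gives
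$$\int_0^1(Q_\sigma-Q_0)\,k_v\,dr=\delta\int_0^1w\,k_v'\,dr=\delta^2\{k_v(1)-k_v(0)+o(1)\}.$$
The last step holds because $k_v'$ is integrable, while $w/\delta$ is bounded, has mean one, and has a period tending to zero.

The number of observations with $D=1$ and $V=v$ is thus binomial in both ideal samples. The success probabilities converge to $\int_0^1 rk_v(r)\,dr\in(0,1)$, and eventually differ by at least a constant times $N^{-1/2}$. By the central limit theorem, the two ideal samples stay a positive distance apart in total variation. If a transformation of the data reproduced them with uniformly vanishing error, the triangle inequality would put them within $o(1)+1/(3N)$ of each other. This is a contradiction. *Q.E.D.*

## REFERENCES

ABADIE, A. (2002): "Bootstrap Tests for Distributional Treatment Effects in Instrumental Variable Models," *Journal of the American Statistical Association*, 97, 284–292.

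AUDIBERT, J.-Y., AND A. B. TSYBAKOV (2007): "Fast Learning Rates for Plug-in Classifiers," *Annals of Statistics*, 35, 608–633.

BALAKRISHNAN, S., E. H. KENNEDY, AND L. WASSERMAN (2023): "The Fundamental Limits of Structure-Agnostic Functional Estimation," arXiv:2305.04116.

CARR, T. (2026): "Estimating Local Average Treatment Effects Under Weak Monotonicity," arXiv:2612.20223.

CHERNOZHUKOV, V., D. CHETVERIKOV, M. DEMIRER, E. DUFLO, C. HANSEN, W. NEWEY, AND J. ROBINS (2018): "Double/Debiased Machine Learning for Treatment and Structural Parameters," *Econometrics Journal*, 21, C1–C68.

CLÉMENÇON, S., G. LUGOSI, AND N. VAYATIS (2008): "Ranking and Empirical Minimization of U-Statistics," *Annals of Statistics*, 36, 844–874.

CLÉMENÇON, S., AND S. ROBBIANO (2011): "Minimax Learning Rates for Bipartite Ranking and Plug-in Rules," *Proceedings of the 28th International Conference on Machine Learning*.

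DURBIN, J. (1954): "Errors in Variables," *Review of the International Statistical Institute*, 22, 23–32.

ESCANCIANO, J. C., D. T. JACHO-CHÁVEZ, AND A. LEWBEL (2014): "Uniform Convergence of Weighted Sums of Non and Semiparametric Residuals for Estimation and Testing," *Journal of Econometrics*, 178, 426–443.

HAHN, J., AND G. RIDDER (2013): "Asymptotic Variance of Semiparametric Estimators with Generated Regressors," *Econometrica*, 81, 315–340.

HECKMAN, J. J., AND E. VYTLACIL (2005): "Structural Equations, Treatment Effects, and Econometric Policy Evaluation," *Econometrica*, 73, 669–738.

IMBENS, G. W., AND J. D. ANGRIST (1994): "Identification and Estimation of Local Average Treatment Effects," *Econometrica*, 62, 467–475.

KITAGAWA, T. (2015): "A Test for Instrument Validity," *Econometrica*, 83, 2043–2063.

LEE, S. (2018): "A Consistent Variance Estimator for 2SLS When Instruments Identify Different LATEs," *Journal of Business & Economic Statistics*, 36, 400–410.

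ROBINS, J., E. TCHETGEN TCHETGEN, L. LI, AND A. VAN DER VAART (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3, 1305–1321.

SŁOCZYŃSKI, T. (2026): "When Should We (Not) Interpret Linear IV Estimands as LATE?" arXiv:2011.06695.

VYTLACIL, E. (2002): "Independence, Monotonicity, and Latent Index Models: An Equivalence Result," *Econometrica*, 70, 331–341.

WALD, A. (1940): "The Fitting of Straight Lines if Both Variables Are Subject to Error," *Annals of Mathematical Statistics*, 11, 284–300.

YITZHAKI, S., AND E. SCHECHTMAN (2004): "The Gini Instrumental Variable, or the 'Double Instrumental Variable' Estimator," *Metron*, 62, 287–313.

YU, F. (2026): "Identification and Inference with Machine-Learned Instruments," arXiv:2607.17478.
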